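# BOUNDARY COLORINGS ARE WITHIN 8/7 OF OPTIMAL FOR SPIKE-RETIMING SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal quotient smoothing certifies a spiking classifier against retiming by cutting the timeline at random. The cut distribution of least transport solves an exponentially large linear program (LP). The optimizers exhibited so far are simple: they color the time boundaries and cut one random color. We ask how much this restriction can cost on an arbitrary event source, and we determine the answer exactly. At displacement budget $B$ and boundary-hit allowance $B/(2B+1)$, no partition kernel improves on the best coloring by more than a fraction $\lfloor B^2/4\rfloor/(2B(B+1))<1/8$, for any source, decoder, or horizon. A one-spike source on four time bins attains this fraction at every $B\ge2$. One minimum-cost flow computation therefore approximates the full LP within $12/11$ at $B=2$ and within $8/7$ at every budget. The existing bounded-span duals admit no such guarantee: at every fixed span they can underestimate the optimum by a factor approaching $(2B+1)/(B+2)$. Exact kernel design is NP-hard already at $B=2$, and every exact linear formulation has exponential size.

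## 1 INTRODUCTION

An attacker can change the output of a spiking neural network by moving spikes without adding or removing any (Yu et al., 2026). Anonymous (2026) certifies robustness to such attacks through a random partition of the timeline, rearranging the spikes of each block in a way that depends only on their number. The certificate needs the cuts to miss any $B$ given boundaries with high enough probability. Subject to this requirement, the designer wants to displace the clean spikes as little as possible.

This design problem has one variable per partition. Anonymous (2026) bounds it from below by a dual hierarchy whose size is exponential in a span parameter, and from above by *boundary colorings*. The two bounds are shown to meet for certain uniform sources and on many numerical instances. Every optimizer exhibited there is a coloring, possibly mixed with the trivial partitions. No guarantee is available for a general source.

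In this paper, we determine the **price of coloring**, the largest possible ratio between the transport of the best coloring and that of the best partition kernel. Colorings are not always optimal, because a general kernel can overlap its cut events in distant parts of the timeline. The possible gain is nevertheless small. For any feasible kernel, the probability of missing a boundary set is, up to a factor $7/8$, at least an affine function of the size of that set. These affine functions are the ones that colorings guarantee, and flow duality turns the comparison into a bound on transport.

We then ask whether the remaining gap can be closed efficiently. Bounded-span duals cannot close it, and exact optimization is intractable at $B=2$, the budget of the main experiments in Anonymous (2026).

**Contributions.** 1) We find the exact price of coloring for every budget. This gives an $O(T^3)$ algorithm within $8/7$ of the optimum for every source on $T$ bins. 2) We construct sources on which the dual hierarchy keeps a constant gap until its span covers nearly the whole horizon. 3) We prove NP-hardness for explicit spike sources and an unconditional exponential lower bound on exact LP formulations.

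## 2 Related Work

**Smoothing against retiming.** The partition LP, its dual hierarchy, and coloring kernels are due to Anonymous (2026), building on deterministic splitting noise (Levine & Feizi, 2021). That work already optimizes colorings by a flow. We slightly enlarge its coloring family and compare the family with all feasible kernels, uniformly over sources.

**Robust flows and extended formulations.** A partition is a path in an acyclic graph, so kernel design is a relative of maximum robust flow, in which an adversary deletes $B$ arcs of a capacitated network (Aneja et al., 2001). Bertsimas et al. (2013) approximate that problem by imposing a common bound on all arc flows. Bertsimas et al. (2016) prove the tight factor $1+\lfloor B^2/4\rfloor/(B+1)$ for this method, using one small and one large cut. We borrow that pairing. Their factor grows linearly in $B$. Our problem has path costs and a prescribed surviving fraction, and we obtain a bounded factor. Lemma 4 is the threshold construction of Matuschke (2022), which extends Dahan et al. (2022).

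Matuschke (2025) proves maximum robust flow NP-hard at $B=2$, using dedicated paths through pairs of arcs. Our two-cut partitions play a similar role. His reduction relies on capacities and an instance-dependent loss threshold, neither of which is available here. Our size bound reduces to that of the correlation polytope (Fiorini et al., 2015; Kaibel & Weltge, 2015).

## 3 Problem Setup

### 3.1 Partitions and transport

An input consists of event lines, each a subset of the bins $\{0,\dots,T-1\}$. Let $E=\{1,\dots,T-1\}$, where boundary $i$ separates bins $i-1$ and $i$. A cut set $C\subseteq E$ divides the timeline into blocks $[a,b)$. On each line, a *decoder* repositions the spikes of each block using only their count. The *uniform-medoid decoder* of Anonymous (2026) sends a lone spike in an odd-length block to its center.

For a fixed input distribution (the *source*) and decoder, the expected total spike displacement is

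$$f(C)=\sum_{[a,b)\in\mathrm{blocks}(C)}c(a,b),\qquad c(a,b)\ge0,\qquad c(a,a+1)=0. \tag{1}$$

Our upper bound uses no other property of the source or decoder.

A *kernel* is a distribution $\mu$ on cut sets. Write $\delta_S=\Pr[C\cap S\ne\varnothing]$ and $\omega_S=1-\delta_S$. Fix integers $B\ge1$ and $w\ge2B+1$, and put $\delta=B/w$. The calibration used by Anonymous (2026) is $w=2B+1$. The complete partition LP is

$$J^*=\min_\mu\{\mathbb E_\mu f(C):\ \delta_S\le\delta\text{ for all }S\subseteq E\text{ with }|S|\le B\}. \tag{2}$$

Keeping only the constraints with $\max S-\min S\le R$ gives the span-$R$ lower bound $L_R\le J^*$.

### 3.2 Coloring kernels

Choose an integer $p\ge w$ and pairwise disjoint cut sets $C_1,\dots,C_p$, called colors. Give each color probability $(1-\delta)/(p-B)$. Put the remaining probability $(\delta p-B)/(p-B)\ge0$ on the identity partition $E$. Any $B$ boundaries meet at most $B$ colors, so this kernel is feasible. We also include the all-or-none kernel, which has mass $1-\delta$ on $\varnothing$ and $\delta$ on $E$.

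Unlike Anonymous (2026), we permit uncolored boundaries and arbitrarily many empty colors. Let $J_{\rm col}$ be the least transport in this family.

**Proposition 1 (Computing the best coloring).** *A kernel of cost $J_{\rm col}$ can be computed from the interval costs in $O(T^3)$ arithmetic operations.*

One run of successive shortest paths handles all values of $p$ (Appendix A.1).

## 4 The Price of Coloring

### 4.1 A guarantee for every source

Define

$$Q=\lfloor B^2/4\rfloor,\qquad \varepsilon=\frac{Q}{2B(w-B)}<\frac18 .$$

**Theorem 2 (Universal near-optimality).** *For every horizon and every cost of the form (1),*

$$(1-\varepsilon)J_{\rm col}\le J^*\le J_{\rm col}.$$

In particular, colorings are exactly optimal at $B=1$. The proof combines a statement about kernels with a statement about costs.

**Lemma 3 (Affine bound on miss probabilities).** *For every feasible kernel there is $t\in[0,1/w]$ such that*

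$$\omega_S\ge(1-\varepsilon)\,[\,1-\delta+t(B-|S|)\,]\qquad\text{for all }S\subseteq E. \tag{3}$$

The bracket is the miss probability guaranteed by a coloring with mass $t$ per color. The same $t$ serves sets of every size, including sets larger than the budget.

**Lemma 4 (Threshold sets; Matuschke, 2022).** *Let $y\in\mathbb R_{\ge0}^E$ and $\nu\ge0$ satisfy $f(C)+\sum_{i\in C}y_i\ge\nu$ for all $C$. There are sets $S_\tau\subseteq E$, for $0\le\tau<\nu$, with*

$$\int_0^\nu|S_\tau|\,d\tau\le\sum_i y_i,\qquad f(C)\ge\int_0^\nu\mathbf 1[C\cap S_\tau=\varnothing]\,d\tau\quad\text{for all }C.$$

We apply Lemma 4 to the dual prices of the coloring flow and integrate (3) over the resulting sets. Appendices A.2 and A.3 give the proofs.

### 4.2 The constant is attained

**Theorem 5 (Sharpness at every budget).** *For every $B\ge2$ and $w\ge2B+1$, there is a one-line, one-spike source supported on four bins, with $T=O(Bw)$, for which the uniform-medoid decoder gives $J^*=(1-\varepsilon)J_{\rm col}>0$.*

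At $B=2$ and $\delta=2/5$, the source has two distant pairs of bins. One pair is separated by a single boundary and the other by three, and failing to separate either pair costs the same amount $\kappa$. Every coloring costs at least $1.2\kappa$.

The optimal kernel cuts a uniformly chosen one of the three boundaries with probability $3/5$. In that event it also cuts the single boundary with probability $1/2$. The single boundary and any one of the other three are then hit with total probability $3/10+1/5-1/10=2/5$, and the cost is $1.1\kappa$. Appendix A.4 treats all budgets.

**Table 1:** Worst-case ratios at $w=2B+1$. The first row is exact. The second is a lower bound on the supremum over sources, for every fixed span $R$.

| $B$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| $J_{\rm col}/J^*$ (Theorems 2, 5) | 12/11 | 12/11 | 10/9 | 10/9 | 8/7 |
| $J^*/L_R$ (Theorem 6) | 5/4 | 7/5 | 3/2 | 11/7 | 2 |

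## 5 Limits of Exact Kernel Design

### 5.1 Bounded-span duals

**Theorem 6 (Persistent locality gap).** *Fix $B\ge2$, $w\ge2B+1$, and $\rho<w/(w-B+1)$. For every $R$, there is a one-spike source with $T=R+O_{B,w,\rho}(1)$ for which the uniform-medoid decoder gives $J^*>\rho L_R$.*

The relaxation can use a periodic kernel in one region and an almost all-or-none kernel in another. An attacker who divides the budget between the regions defeats this combination (Appendix A.5). In the worst case, the lower bound $(1-\varepsilon)J_{\rm col}$ is therefore more accurate than every fixed level of the hierarchy (Table 1).

### 5.2 The complete LP

A decoder is *line-fitted* if, for each line, block, and count, it chooses a placement of least conditional expected displacement.

**Theorem 7 (Hardness at budget two).** *At $B=2$ and $\delta=2/5$, deciding whether $J^*$ is below a given rational number is NP-hard. This holds with a line-fitted decoder and an explicit source in which each line takes at most two nonempty values, each with at most three spikes.*

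Let $P_T$ be the polytope of vectors $(\Pr[[a,b)\text{ is a block}])_{a<b}$ over feasible kernels. Then $J^*$ is the minimum of the linear function $c$ over $P_T$. An *exact formulation* is a polyhedron that projects linearly onto $P_T$. The flow form of the full-span LP of Anonymous (2026) is an example.

**Theorem 8 (No compact exact formulation).** *At $B=2$, $\delta=2/5$, and $T=18k+1$ with $k\ge10$, every exact formulation has at least $(3/2)^{k-3}$ inequalities.*

Since $L_{T-2}=J^*$, the factor $2^R$ in the size of that hierarchy cannot be reduced to $2^{o(R)}$. Both theorems come from one face of $P_T$, which encodes the correlations between cuts in two parts of the timeline (Appendices A.6 and A.7).

## 6 Limitations

Our results compare partition kernels by transport. They do not order certified accuracies, and we report no experiments. Theorem 7 uses line-fitted decoders and probabilities encoded in binary. It leaves open hardness for the uniform-medoid decoder, and it does not exclude an efficient algorithm with a better ratio than coloring.

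## 7 Conclusion

On every event source, replacing the best boundary coloring by an arbitrary partition kernel saves at most one eighth of the transport. We determined the largest possible saving at each budget. A minimum-cost flow thus supplies both a near-optimal kernel and a near-tight lower bound, whereas exact design is NP-hard.

## A Proof Details

Sections A.1–A.3 prove the universal guarantee. Sections A.4 and A.5 construct the extremal sources. Sections A.6 and A.7 prove the two intractability results.

### A.1 Colorings as flows

*Proof of Proposition 1.* Cut sets are the paths from $0$ to $T$ in the graph with an arc of cost $c(a,b)$ for every $a<b$. For real $p\ge0$, let

$$F(p)=\min\Big\{\sum_C m_Cf(C):\ m\ge0,\ \sum_Cm_C=p,\ \sum_{C\ni i}m_C\le1\ \ (i\in E)\Big\}. \tag{4}$$

This is a minimum-cost flow with unit node capacities. It is feasible because $\varnothing$ uses no capacity. The successive shortest path algorithm finds an integral optimum at each integer $p$, using $O(T^2)$ operations per augmentation, and shows that $F$ is affine between consecutive integers (Ahuja et al., 1993, Chapter 9).

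An integral flow is a family of disjoint cut sets. The best kernel with $p$ colors therefore costs

$$\psi(p)=\frac{(1-\delta)F(p)}{p-B}.$$

On any subinterval of $[w,\infty)$ where $F$ is affine, $\psi$ is monotone. Hence

$$J_{\rm col}\le\psi(p)\qquad\text{for every real }p\ge w. \tag{5}$$

At most $T-1$ colors are nonempty, so $F$ has slope $f(\varnothing)$ on $[T-1,\infty)$. Beyond $\max(w,T-1)$, the function $\psi$ thus tends monotonically to the all-or-none cost $(1-\delta)f(\varnothing)$. It suffices to compare that cost with $\psi(p)$ for the integers $w\le p\le\max(w,T-1)$. This requires at most $T-1$ augmentations. □

### A.2 The affine bound

*Proof of Lemma 3.* Let $|S|=B-r$ and $|S'|=B+s$, with $1\le r\le B$ and $s\ge1$. The sets may overlap. Let $A$ be a uniform $r$-subset of $S'$, and put $\theta=r/(B+s)$.

A cut set that hits $S$ always hits $S\cup A$. One that hits $S'$ hits $A$ with probability at least $\theta$. Averaging the constraint $\delta_{S\cup A}\le\delta$ over $A$ therefore gives

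$$(1-\theta)\delta_S+\theta\delta_{S'}\le(1-\theta)\delta_S+\theta\delta_{S\cup S'}\le\delta. \tag{6}$$

The case $S=\varnothing$ reads

$$\delta_{S'}\le\delta+s/w. \tag{7}$$

Put $q=r(B-r)\le Q$ and $\lambda=q/(s^2+Bs+q)\in[0,1)$. The denominator equals $(r+s)(B+s-r)$, so $(1-\lambda)(1-\theta)=s/(r+s)$. Adding $1-\lambda$ times (6) to $\lambda$ times (7) yields

$$\frac{s\delta_S+r\delta_{S'}}{r+s}\le\delta+\frac{\lambda s}{w}.$$

Because $s$ is an integer, $s^2-Bs+Q=(s-\lfloor B/2\rfloor)(s-\lceil B/2\rceil)\ge0$. Consequently

$$\lambda\le\frac{Q}{s^2+Bs+Q}\le\frac{Q}{2Bs}.$$

Since $Q/(2Bw)=\varepsilon(1-\delta)$, the rescaled probabilities $\hat\omega=\omega/(1-\varepsilon)$ satisfy

$$s\hat\omega_S+r\hat\omega_{S'}\ge(r+s)(1-\delta). \tag{8}$$

Let $t$ be the largest of zero and the numbers $(1-\delta-\hat\omega_{S'})/(|S'|-B)$ over all $|S'|>B$. By (7) and $\hat\omega\ge\omega$, we have $t\le1/w$.

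Inequality (3) holds for $|S|>B$ by the definition of $t$. It follows from feasibility when $|S|=B$, and also when $|S|<B$ and $t=0$. In the remaining case, choose $S'$ attaining $t$. Substituting $\hat\omega_{S'}=1-\delta-ts$ into (8) gives $\hat\omega_S\ge1-\delta+tr$, as required. □

### A.3 From miss probabilities to transport

*Proof of Lemma 4.* Set $y_0=0$, $d(0)=0$, and $d(b)=\min_{a<b}[d(a)+y_a+c(a,b)]$. The hypothesis gives $d(T)\ge\nu$. Define

$$S_\tau=\{i\in E:\ d(i)\le\tau<d(i)+y_i\}.$$

Boundary $i$ belongs to $S_\tau$ on a set of measure at most $y_i$, which proves the first inequality.

Suppose $C$ misses $S_\tau$, where $0\le\tau<\nu$. Let $a$ be the last node on the path of $C$ with $d(a)\le\tau$. Then $a\ne T$, so it has a successor $b$. Since $a=0$ or $a\notin S_\tau$,

$$d(a)+y_a\le\tau<d(b)\le d(a)+y_a+c(a,b).$$

Each block $[a,b)$ thus accounts for a set of such $\tau$ of measure at most $c(a,b)$. Summing over blocks proves the second inequality. □

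*Proof of Theorem 2.* Colorings are feasible, so $J^*\le J_{\rm col}$. Apply Lemma 3 to an optimal kernel $\mu$.

If $t=0$, taking $S=E$ gives $\mu_\varnothing\ge(1-\varepsilon)(1-\delta)$. Then $J^*\ge\mu_\varnothing f(\varnothing)\ge(1-\varepsilon)J_{\rm col}$, by comparison with the all-or-none kernel.

If $t>0$, put $p=B+(1-\delta)/t\ge w$. Then (3) reads $\omega_S\ge(1-\varepsilon)t(p-|S|)$. Strong duality for (4) supplies $y\ge0$ and $\nu$ with $f(C)+\sum_{i\in C}y_i\ge\nu$ for all $C$ and $F(p)=p\nu-\sum_iy_i$. We have $\nu\ge0$ because $F(p)\ge0$. Lemma 4 gives

$$J^*\ge\int_0^\nu\omega_{S_\tau}\,d\tau\ge(1-\varepsilon)t\Big(p\nu-\sum_iy_i\Big)=(1-\varepsilon)\psi(p).$$

Inequality (5) completes the proof. □

### A.4 Extremal sources

**Probes.** A *probe* of width $n$ and weight $\kappa$ at $z$ gives the single spike probability $\kappa/n$ at each of the bins $z$ and $z+n$. Its *inner boundaries* are $z+1,\dots,z+n$. If $C$ misses them, the two bins are decoded identically. By the triangle inequality, the probe then contributes at least $\kappa$ to $f(C)$.

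For an integer $G\ge1$, define two kinds of local cut pattern, called states.

- *Active state* $j\in\{1,\dots,n\}$ cuts $z-j+1$, $z+j$, and $z+2n-j+1$. Its two blocks have odd lengths and centers $z$ and $z+n$. The probe contributes zero.
- *Idle state* $j\in\{2n+1,\dots,2n+G\}$ cuts $z-j+1$ and $z+j$. Its block has odd length and center $z$. The probe contributes exactly $\kappa$.

Distinct states use disjoint boundaries, all within distance $2n+G$ of $z$. We use two probes whose ranges are disjoint subsets of $E$, and scale their weights so that the source has total probability one. An idle probe always chooses its state uniformly.

*Proof of Theorem 5.* Let $r=\lfloor B/2\rfloor$ and $G=Bw$. Take probes of widths $n=B-r$ and $n'=B+r$, both of weight $\kappa$. They fit in a horizon $T=O(Bw)$.

Among $p$ disjoint colors, at least $p-n$ miss the first set of inner boundaries and at least $p-n'$ miss the second. Since $n+n'=2B$, the coloring costs at least $2\kappa(1-\delta)$. So does the all-or-none kernel.

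Now define another kernel. With probability $n'/w$, choose $(I,I')$ uniformly from $\{1,\dots,B\}\times\{1,\dots,n'\}$. Put the wide probe in active state $I'$. Put the narrow probe in active state $I$ if $I\le n$, and make it idle otherwise. With the remaining probability, make both probes idle.

Suppose a set of at most $B$ boundaries meets $i\le n$ active states of the narrow probe and $j$ of the wide probe. It meets at most $e=B-i-j\ge0$ idle states, each of probability at most $1/G$. Its hit probability is at most

$$\frac1w\Big(n'-\frac{(B-i)(n'-j)}{B}\Big)+\frac eG.$$

Here $n'-j=r+i+e$, and

$$(B-i)(r+i+e)=Br+i(n-i)+e(B-i)\ge Br+e.$$

The hit probability is thus at most $B/w$, so the kernel is feasible. Its transport is

$$\kappa\Big(2-\frac{n'}w-\frac{nn'}{Bw}\Big)=\kappa\Big(2-\frac{2B^2+Q}{Bw}\Big)=2\kappa(1-\delta)(1-\varepsilon).$$

Hence $J^*\le(1-\varepsilon)J_{\rm col}$, and Theorem 2 gives equality. □

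### A.5 The locality gap

*Proof of Theorem 6.* Put $\theta=(B-1)/w$. Take a probe of width $1$ and weight $(1-\theta)\kappa$, and a probe of width $w$ and weight $\theta\kappa$. Choose $G\ge w$ and place their ranges at distance $R+1$. Applying (6) to the two sets of inner boundaries gives $J^*\ge\kappa(1-\delta)$.

For the relaxation, let the wide probe always choose a uniform active state. Make the narrow probe active with probability $\delta-B/G$ and idle otherwise. A set of span at most $R$ meets at most one probe's range, and in either range $B$ boundaries are hit with probability at most $\delta$. Therefore

$$L_R\le(1-\theta)\kappa(1-\delta+B/G).$$

Since $1/(1-\theta)=w/(w-B+1)>\rho$, it suffices to take $G$ large in terms of $B$, $w$, and $\rho$. □

### A.6 A face that encodes correlations

Fix $B=2$, $\delta=2/5$, $k\ge10$, $n=6k$, and $T=3n+1$. Split $U=\{1,\dots,n\}$ into consecutive groups $G_1,\dots,G_k$ of size six. Split $V=\{n+1,\dots,3n\}$ into consecutive groups $H_1,\dots,H_n$ of size two.

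For an interval $I$ of boundaries, let $\chi_I(C)=\mathbf 1[C\cap I=\varnothing]$. This function has the form (1), since at most one block contains $I$ in its interior. Define

$$\alpha=|U\setminus C|,\qquad \beta=\sum_{v\in V}\chi_{\{v\}},\qquad x=\sum_s\chi_{G_s},\qquad x'=\sum_t\chi_{H_t},$$

$$f_0=5k\beta+\frac{3n-1}{2}x+\frac{k-1}{2}x'+(2n^2+1)(\chi_U+\chi_V).$$

**Tight cut sets.** If $U$ or $V$ is uncut, then $f_0>\alpha\beta$. Otherwise,

$$f_0-\alpha\beta=(5k+x-\alpha)\beta+x(n+x'-\beta)+\tfrac12\big[x(n-1-x')+x'(k-1-x)\big].$$

Every term is nonnegative, because $\alpha\le5k+x$, $\beta\le n+x'$, $x\le k-1$, and $x'\le n-1$. The bracket vanishes only at $(x,x')=(k-1,n-1)$ and $(0,0)$. The *tight* cut sets, those with $f_0=\alpha\beta$, are therefore of two types.

- Type I: $C=\{u,v\}$ with $u\in U$ and $v\in V$.
- Type II: $x=x'=0$, and either $\beta=0$ or every $G_s$ contains exactly one cut.

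Every feasible kernel satisfies

$$\mathbb Ef_0\ge\mathbb E[\alpha\beta]=\sum_{u\in U,\,v\in V}\omega_{\{u,v\}}\ge J_0:=6n^2/5.$$

Let $\mathcal F$ be the set of feasible kernels with $\mathbb Ef_0=J_0$. These are exactly the feasible kernels that are supported on tight sets and have $\omega_{\{u,v\}}=3/5$ for all $u\in U$ and $v\in V$.

**Coordinates on the face.** Give the first boundary of every group the sign $\sigma=1$, the second $\sigma=-1$, and any others $\sigma=0$. Put $r=k-2$. For $s,t\le r$, define

$$\xi_s=\sum_{u\in C\cap G_s}\sigma_u,\qquad \eta_t=\sum_{v\in C\cap H_t}\sigma_v.$$

Let $\phi$ count the uncut triples of consecutive boundaries in $G_{k-1}$. For a kernel in $\mathcal F$, set

$$m=\mathbb E[\phi\,\mathbf 1_{\rm II}],\qquad Y=\mathbb E[\xi\eta^{\mathsf T}\mathbf 1_{\rm II}].$$

Both are linear functions of the block probabilities. To see this, for $u\in U\setminus G_k$ and $v\in V$ let $e_{uv}$ indicate that $[u,v)$ is a block. Such a block leaves $G_k$ uncut, so on tight sets $e_{uv}=\mathbf 1[C=\{u,v\}]$. On tight sets we also have $\mathbf 1_{\rm I}=x/(k-1)$. Finally, the signs in each group sum to zero, so on $\mathcal F$,

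$$\mathbb E[\xi_s\eta_t]=\sum_{u\in G_s,\,v\in H_t}\sigma_u\sigma_v\,\omega_{\{u,v\}}=0.$$

Subtracting the type I contributions gives

$$Y_{st}=-\sum_{u\in G_s,\,v\in H_t}\sigma_u\sigma_v\,\mathbb Ee_{uv},\qquad m=\mathbb E\Big[\phi-\frac{4x}{k-1}+\sum_{u\in G_{k-1},\,v\in V}\big(4-\phi(\{u,v\})\big)e_{uv}\Big]. \tag{9}$$

Let $\mathcal B=\operatorname{conv}\{\xi\eta^{\mathsf T}:\xi,\eta\in\{\pm1\}^r\}$.

**Lemma 9 (Correlation section).** *Every kernel in $\mathcal F$ has $m\ge0$ and $Y\in m\mathcal B$. For some $m_0>0$, every point of $\{m_0\}\times m_0\mathcal B$ is attained on $\mathcal F$.*

*Proof.* A type II set with $\beta=0$ has $\eta=0$. Any other type II set has exactly one cut in $G_{k-1}$, so $\phi\ge1$. Thus $Y$ is a nonnegative combination, of total weight at most $m$, of matrices $\xi\eta^{\mathsf T}$ with $\xi,\eta\in[-1,1]^r$. By bilinearity these matrices, including zero, belong to $\mathcal B$. This proves the first claim.

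By convexity, it suffices for the second claim to attain $m_0(1,\xi\eta^{\mathsf T})$ for each pair of sign vectors. Choose $C_0$ with exactly one cut in every group, realizing these signs and cutting the third boundary of $G_{k-1}$. It has type II and $\phi(C_0)=1$. Give it mass $m_0$.

Give the type I sets masses $d_{uv}$ determined by

$$\sum_{u'\ne u,\ v'\ne v}d_{u'v'}=\tfrac35-m_0\mathbf 1[u,v\notin C_0]\qquad(u\in U,\ v\in V). \tag{10}$$

The coefficient matrix is the tensor product of two matrices of the form "all ones minus the identity", so it is invertible.

Divide the remaining mass equally among fifteen filler sets, one for each pair of positions in a group of six. A filler leaves those two positions uncut in every $G_s$ and cuts everything else. It has type II and $\beta=\phi=0$. By (10), every pair from $U\times V$ is missed with probability exactly $3/5$.

We check the other constraints at $m_0=0$. There $d_{uv}=3/(5(n-1)(2n-1))>0$. Since $n\ge60$, these masses sum to less than $5/8$, so each filler has mass above $1/40$. A pair inside $V$ is missed with probability

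$$n(2n-2)d_{uv}=\frac35\cdot\frac{2n}{2n-1}>\frac35.$$

A pair inside $U$ is missed by at least one filler, and by type I sets of total mass

$$2n(n-2)d_{uv}=\frac35\Big(1-\frac{n+1}{(n-1)(2n-1)}\Big)>\frac35-\frac1{100}.$$

Its miss probability therefore also exceeds $3/5$. These strict inequalities persist for one sufficiently small $m_0>0$ and all the finitely many choices of $C_0$. Singleton constraints follow from pair constraints. The kernel lies in $\mathcal F$ and has the required coordinates. □

*Proof of Theorem 8.* Intersecting a polytope with an affine subspace or taking an affine image does not increase the least number of inequalities in an exact formulation. Intersect $P_T$ with $\mathbb Ef_0=J_0$, apply (9), and impose $m=m_0$. By Lemma 9, the result is a scaled copy of $\mathcal B$.

Requiring a unit diagonal in $\mathcal B$ gives $\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{\pm1\}^r\}$. The substitution $z_s=(1-\xi_s\xi_r)/2$ maps this affinely onto $\operatorname{conv}\{zz^{\mathsf T}:z\in\{0,1\}^{r-1}\}$. Kaibel & Weltge (2015) prove that every formulation of the last polytope has at least $(3/2)^{r-1}$ inequalities. □

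### A.7 Hardness for explicit spike sources

*Proof of Theorem 7.* Deciding whether a graph has a cut with at least $q\ge1$ edges is NP-hard (Garey et al., 1976). Pad the graph to $r\ge8$ vertices, let $\Lambda$ be its Laplacian, and use Section A.6 with $k=r+2$.

Positive semidefiniteness gives $2\xi^{\mathsf T}\Lambda\eta\le\xi^{\mathsf T}\Lambda\xi+\eta^{\mathsf T}\Lambda\eta$. The maximum of $\langle\Lambda,\cdot\rangle$ over $\mathcal B$ is therefore four times the maximum cut. By Lemma 9, the functional

$$\Gamma=(4q-1)m-\langle\Lambda,Y\rangle$$

is negative somewhere on $\mathcal F$ exactly when the required cut exists. We realize $\Gamma$ as a small perturbation of $f_0$.

**Two kinds of line.** Let a line take each of two given values with probability $\lambda$, and be empty otherwise. If the two values have different counts in a block, the fitted decoder reproduces both at no cost. If the counts agree, the block costs $\lambda$ times the displacement between the two restrictions.

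For the values $\{i-1\}$ and $\{j\}$, the total cost is $\lambda|I|\chi_I$, where $I=\{i,\dots,j\}$.

For $u\in U\setminus G_k$ and $v\in V$, take the values $\{u-1,u,v\}$ and $\{v-1\}$. Their prefix counts differ by $0$ at boundaries before $u$, by $1$ at $u$ and $v$, and by $2$ elsewhere. The only blocks with positive cost are $[u,v)$, with displacement $v-u-1$, and the blocks $[a,b)$ with $u<a<v<b$, with displacement one. The total cost is $\lambda\ell_{uv}$, where

$$\ell_{uv}=(v-u-1)e_{uv}+\chi_{\{v\}}-\chi_{\{u+1,\dots,v\}}.$$

Costs add over lines. After rescaling, every nonnegative combination of the $\chi_I$ and $\ell_{uv}$ is thus the transport of a source of the stated kind.

**Representing the perturbation.** Call $\chi_I$ a *base term* if it occurs in $f_0$. By (9), on $\mathcal F$ the functional $\Gamma$ is the expectation of

$$(4q-1)\phi+\sum_{u\in U\setminus G_k,\,v\in V}W_{uv}e_{uv}+\text{a signed combination of base terms},$$

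for explicit integers $W_{uv}$. On tight sets, $\sum e_{uv}=\chi_{G_k}$, which is a base term. We may therefore add a constant to all $W_{uv}$ and assume $W\ge0$.

On tight sets we also have $\chi_{\{u+1,\dots,v\}}=\sum_{u'\le u,\,v'>v}e_{u'v'}$. Define $\lambda_{uv}\ge0$, in increasing order of $v$, by

$$(v-u-1)\lambda_{uv}=W_{uv}+\sum_{u'\ge u,\ v'<v}\lambda_{u'v'},$$

with all indices in $(U\setminus G_k)\times V$. This is a nonsingular integer linear system, so its solution has polynomial encoding length. On tight sets it gives

$$\sum\lambda_{uv}\ell_{uv}=\sum W_{uv}e_{uv}+\sum\lambda_{uv}\chi_{\{v\}}.$$

Hence $\Gamma=\mathbb Eg$ on $\mathcal F$, where $g$ is $(4q-1)\phi+\sum\lambda_{uv}\ell_{uv}$ plus a signed combination of base terms. The function $\phi$ is a sum of four functions $\chi_I$. Let $M$ be an integer of polynomial encoding length that bounds $|g|$ and the absolute values of its base coefficients. Every base term has coefficient at least one in $f_0$. For $0<\gamma\le1/M$, the cost $f_0+\gamma g$ is therefore realizable up to scale.

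**Choosing the perturbation size.** Let $N=O(T^2)$ be the number of constraints in (2), including normalization and excluding nonnegativity. Their coefficients are zero or one, and their right sides are multiples of $1/5$. By Cramer's rule, each vertex of the feasible set has coordinates in $(5\Delta)^{-1}\mathbb Z$ for some positive integer $\Delta\le N!$. Since $f_0$ is half-integral, every vertex outside $\mathcal F$ has $\mathbb Ef_0\ge J_0+1/(10\,N!)$.

Take $\gamma=1/(20M\,N!)$. Under $f_0+\gamma g$, vertices outside $\mathcal F$ cost more than $J_0$, and kernels in $\mathcal F$ cost $J_0+\gamma\Gamma$. Thus $J^*<J_0$ exactly when the graph has the required cut. Rescaling the cost and the threshold together gives a source of polynomial description length, constructed in polynomial time. □
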